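# Unbiased Estimation of the Hessian for Partially Observed Hypoelliptic Diffusions at Polynomial Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Hessian of the log-likelihood of a diffusion observed with noise at $n$ times. Chada, Jasra and Yu gave an unbiased estimator of finite variance for uniformly elliptic models with bounded coefficients. With their level distributions its expected cost is infinite, and its dependence on $n$ is not controlled. We construct an unbiased estimator with root mean square error $\epsilon$ and expected cost $\mathrm{poly}(n)\,\epsilon^{-2}$, without any mixing assumption. Ellipticity may be replaced by Hörmander's condition, with coefficients of polynomial growth, and the parameter may enter the diffusion coefficient. For smooth models the error is at most $\epsilon$ almost surely and the cost falls to $\mathrm{poly}(n)\,\epsilon^{-\eta}$, for any $\eta>0$. The inverse Hessian is also covered. Conversely, the degree of the polynomial must grow with the length of the brackets, even in dimension four, and without a bracket condition the cost can be exponential in $n$.

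## 1 Introduction

A partially observed diffusion is a process
$$dX_t=a_\theta(X_t)\,dt+\sigma_\theta(X_t)\,dW_t,\qquad X_0=x_\star\in\mathbb R^d,\tag{1.1}$$
of which only noisy measurements $y_1,\dots,y_n$ at times $1,\dots,n$ are available. The Hessian of the log-likelihood in $\theta$ provides standard errors and Newton steps. It is rarely explicit, and discretizing (1.1) biases it. In many models, such as the FitzHugh–Nagumo neuron of [12], the drift is superlinear and the noise acts on only some coordinates.

Discretization bias can be removed by exact simulation [6, 14] or by randomizing the step size [19, 22]. The second route gives unbiased estimators of the score [16] and of the parameter [1, 4]. Chada, Jasra and Yu [11, Proposition 3.1] used it to obtain an unbiased Hessian estimator of finite variance. They assume uniform ellipticity, bounded coefficients, a diffusion coefficient free of $\theta$, and an observation density bounded away from zero. Their level $l$ costs at least $2^l$ and has probability at least of order $2^{-l}$, so the expected cost is infinite. For hypoelliptic models with first-order brackets, the multilevel filter of [17] reduces the bias but does not remove it.

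The closest result on cost is due to Blanchet, Jin and Liu [8]. They sample uniformly elliptic diffusions with bounded $C^1$ coefficients exactly at finite expected cost, and sample bridges at a cost polynomial in the horizon. Their bridge sampler compares the transition density with a Gaussian from both sides. Under Hörmander's condition this is not possible, since the density may vanish on open sets.

Our main result, Theorem 3.1, gives an unbiased Hessian estimator whose variance and expected cost are both polynomial in $n$. It applies to the class of [11], and also under Hörmander's condition with brackets of any length. The key is Proposition 2.1: the likelihood of the future observations may be exponentially small, but it varies by at most a polynomial factor over inverse-polynomial distances. Upper bounds on transition densities are then enough, and signed estimates of them can be used.

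Several of our tools are known. The random mesh comes from [10, 23], and the use of estimated transition densities from [14]. The split into a layered graph and a rare remainder resembles [8]. Our elliptic density estimator is the parametrix estimator of [2, 5], in the form given in [8]. Gradient bounds through Bismut's formula go back to [7, 13], and to [3, 15] for degenerate equations. We also rely on an estimate of Kusuoka and Stroock [18].

### 1.1 Outline

Section 2 gives the model and the key inequality. Section 3 builds the estimator and proves the main result. Section 4 contains examples and lower bounds, and Section 5 concludes. The remaining proofs are in the appendices.

## 2 Model

This section states the assumptions, expresses the Hessian through derivatives of the likelihood, and moves the model to a torus.

### 2.1 Notation

We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $A^*$ for a transpose. Put $\langle x\rangle=1+|x|$ and $Q_R=[-R,R]^d$. After a translation, $x_\star=0$.

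The Hessian is wanted at the centre $\theta_0$ of a closed ball $\Theta\subset\mathbb R^{d_\theta}$. The *jet* $\mathsf Jf$ of a $C^2$ function of $\theta$ is its Taylor polynomial of degree two at $\theta_0$, identified with its coefficient vector. Jets are multiplied as polynomials, discarding degrees above two, so $\mathsf J(fg)=\mathsf Jf\,\mathsf Jg$.

We charge unit cost for a real arithmetic operation, a comparison, an elementary function and a uniform or Gaussian draw. The same charge applies to one evaluation of $a_\theta$, of $\Sigma_\theta=\sigma_\theta\sigma_\theta^*$, of an observation density, or of their $\theta$-derivatives up to order two. The algorithm knows the constants in the assumptions.

The letters $C,c$ denote positive constants that may change from line to line. They depend on the dimensions, on $\Theta$ and on the constants in the assumptions, but never on $n,\Lambda,R,h,\epsilon$. Constant factors are absorbed into powers such as $R^C$. The phrase "for $h\le R^{-C}$" means that the claim holds once $C$ is large enough.

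### 2.2 Diffusion Process

Let $W$ have dimension $d_w$ and let $\mathcal A_\theta$ be the generator of (1.1). We assume one of the following two conditions, uniformly over $\Theta$.

**(E)** The coefficients $a_\theta,\sigma_\theta$ are bounded and Lipschitz in $x$, and $\Sigma_\theta$ is uniformly positive definite. Both $a_\theta$ and $\Sigma_\theta$ are $C^2$ in $\theta$. For $|\alpha|\le2$, $\partial_\theta^\alpha a_\theta$ is bounded, and $\partial_\theta^\alpha\Sigma_\theta$ is bounded and Lipschitz in $x$.

For the second condition, let $V_1,\dots,V_{d_w}$ be the columns of $\sigma_\theta$ and $V_0$ the Stratonovich drift. Put $\mathscr V_0=\{V_1,\dots,V_{d_w}\}$ and $\mathscr V_{j+1}=\mathscr V_j\cup\{[V_i,V]:0\le i\le d_w,\ V\in\mathscr V_j\}$.

**(H)** The coefficients are smooth in $(\theta,x)$, and each derivative has at most polynomial growth in $x$. There are $K,L$, $\gamma\in(0,1]$ and a $C^2$ function $\mathcal V(x)\ge e^{|x|^\gamma}$ with $\mathcal V(0)\le K$ such that
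$$\sum_{V\in\mathscr V_L}(V(x)\cdot\xi)^2\ge K^{-1}\langle x\rangle^{-K}|\xi|^2,\qquad \mathcal A_\theta\mathcal V\le K\mathcal V .$$

Under (E) the last inequality holds with $\mathcal V=\exp\sqrt{1+|x|^2}$ and $\gamma=1$. In both cases $e^{-Kt}\mathcal V(X_t)$ is a supermartingale. Hence $X$ does not explode, and its exit time $\tau_R$ from $Q_R$ satisfies
$$\mathbb P(\tau_R\le n)\le e^{Cn-R^\gamma}.\tag{2.1}$$

### 2.3 Hessian Expression

Let $g_k(\theta,x)=g_\theta(y_k|x)$ be the density of the $k$th observation. A number $\Lambda\ge2$ measures the size of the data.

**(O)** Each $g_k$ is positive, measurable in $x$ and $C^2$ in $\theta$. For $\theta\in\Theta$ and $|\alpha|\in\{1,2\}$,
$$g_k\le\Lambda,\qquad g_k(\theta,0)\ge e^{-\Lambda},\qquad|\partial^\alpha_\theta\log g_k(\theta,x)|\le\Lambda\langle x\rangle^K,$$
$$|\log g_k(\theta,x)-\log g_k(\theta,x')|\le\log\Lambda+\Lambda(\langle x\rangle+\langle x'\rangle)^K|x-x'|.$$

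This allows Gaussian densities and discontinuous ones. For the faster rate we will also assume smoothness.

**(S)** For $|\alpha|\le2$, $\partial_\theta^\alpha\log g_k$ is smooth in $x$, and $|\nabla_x^j\partial_\theta^\alpha\log g_k|\le K_j\Lambda\langle x\rangle^{K_j}$ for every $j\ge1$.

The likelihood is $Z(\theta)=\mathbb E\prod_{k=1}^ng_k(\theta,X_k)$. It is $C^2$ near $\theta_0$ by Lemma 3.4 below. With the sign convention of [11], our target is
$$\mathfrak H=-\nabla^2\log Z(\theta_0)=\frac{\nabla Z\,\nabla Z^*}{Z^2}-\frac{\nabla^2Z}{Z}.\tag{2.2}$$
Choose $R=(n\Lambda)^C$ so that the bound (2.1) is at most $1/2$. Applying (O) on $Q_R$ then gives a known constant $C_0$ with
$$z_-:=\exp\{-(n\Lambda)^{C_0}\}\le Z\le\Lambda^n.\tag{2.3}$$

**Remark 2.1.** We read (D1–D2) of [11] with the conventions that justify differentiating twice there: the model is $C^2$ in $\theta$, the constants are locally uniform in $\theta$, and $\nabla_\theta^2\log g_\theta$ is bounded. Those assumptions then imply (E) and (O), with $\Lambda$ independent of $n$ and of the data.

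### 2.4 Periodic Approximation

From now on $R\ge n\Lambda$ is an integer. Fix an explicit smooth $8$-periodic function $f$ with $f(s)=s$ on $[-3,3]$, and put $f_R(x)=(Rf(x_i/R))_{i\le d}$. Fix an explicit smooth $8\mathbb Z^d$-periodic function $\psi$ equal to $0$ on $Q_1$ and to $1$ on $Q_4\setminus Q_2$. With an independent $d$-dimensional Brownian motion $W'$, let
$$dX^R_t=a_\theta(f_R(X^R_t))\,dt+\sigma_\theta(f_R(X^R_t))\,dW_t+\psi(X^R_t/R)\circ dW'_t .$$
Denote its Itô coefficients by $\bar a,\bar\sigma$, and put $\bar\Sigma=\bar\sigma\bar\sigma^*$. Started at $0$, it equals $X$ until $\tau_R$.

Under (E), this model satisfies (E) uniformly in $R$. Under (H), its derivatives of any fixed order are at most $R^C$, and its bracket form is at least $R^{-C}|\xi|^2$ everywhere. Indeed, inside $Q_{3R}$ its Stratonovich fields include the original ones, and on $Q_{4R}\setminus Q_{2R}$ the added noise is elliptic.

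We regard $X^R$ as a process on $\mathbb T=\mathbb R^d/8R\mathbb Z^d$, with distance $\rho$, semigroup $P_t$ and transition density $p_t$. Put $g^R_k(\theta,x)=g_k(\theta,f_R(x))$, and $g_t^R=1$ for non-integer $t$. By (O),
$$|\log g_t^R|\le R^C,\qquad|\mathsf Jg^R_t|\le R^Cg_t^R,\qquad g_t^R(x')\le R\,e^{R^C\rho(x,x')}g^R_t(x).\tag{2.4}$$
Define
$$u_t(x)=\mathbb E\Big[\prod_{t<k\le n}g_k^R(X_k^R)\,\Big|\,X^R_t=x\Big],\qquad w_t=g_t^Ru_t,\qquad Z_R=u_0(0).$$
These are evaluated at $\theta_0$ unless they are differentiated. For a step $h$ with $1/h\in\mathbb N$, put
$$m=n/h,\qquad\omega(x,x')=\exp\{-h^{-1/4}\rho(x,x')\}.$$
The following inequality is proved in Appendix A.

**Proposition 2.1.** *Assume (O), and (E) or (H). For $h\le R^{-C}$, $1\le j\le m$ and $x,x'\in\mathbb T$,*
$$\omega(x,x')^{1/2}\,w_{jh}(x')\le R^C\,u_{(j-1)h}(x).$$

## 3 Algorithm

Throughout this section we assume (O), and (E) or (H).

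### 3.1 Strategy

We estimate $\mathsf JZ_R$ on a random mesh and $\mathsf J(Z-Z_R)$ by a separate correction. We then estimate $1/Z$ and substitute independent copies into (2.2). Two standard devices are needed. The first is the single-term estimator of [19, 22].

**Lemma 3.1.** *Let $\|F\|_2\le b\le1$ and $A\ge1$. Suppose that for each $\epsilon<b$ one can compute, from a common random input, a vector $F_\epsilon$ with $\|F_\epsilon-F\|_2\le\epsilon$ at cost $A\epsilon^{-1/2}$. Then $\mathbb EF$ has an unbiased estimator with second moment at most $9b$ and expected cost at most $CA$. If $F$ and the $F_\epsilon$ are deterministic, the estimator has norm at most $3$.*

*Proof.* Put $\epsilon_l=2^{-l}b$ and $F_b=0$. For each $l\ge1$, return $(F_{\epsilon_l}-F_{\epsilon_{l-1}})/\epsilon_l$ with probability $\epsilon_l$. With the remaining probability $1-b$, return $0$. The means telescope, each quotient has $L^2$ norm at most $3$, and $\sum_l\epsilon_l^{1/2}\le3$. ∎

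The second is a randomized geometric series, as in [9].

**Lemma 3.2.** *Let $\hat A,B$ be independent square-integrable random square matrices with $\mathbb E\hat A=A$ and $\|I-B\hat A\|_2\le1/4$. Take independent copies $(\hat A_i,B_i)$ and an independent $G$ with $\mathbb P(G\ge k)=2^{-k}$. Then*
$$\sum_{k=0}^G2^k(I-B_1\hat A_1)\cdots(I-B_k\hat A_k)B_{k+1}$$
*has mean $A^{-1}$ and $L^2$ norm at most $2\|B\|_2$.*

*Proof.* The $k$th term, including the indicator of $\{G\ge k\}$, has $L^2$ norm at most $2^{k/2}4^{-k}\|B\|_2$. With $\bar B=\mathbb EB$, the mean is $\sum_k(I-\bar BA)^k\bar B=(\bar BA)^{-1}\bar B=A^{-1}$. ∎

### 3.2 Computing $\mathsf JZ_R$

The mesh uses the following density estimator, constructed in Appendix B. It need not be positive.

**Lemma 3.3.** *For $h\le R^{-C}$ and $x,x'\in\mathbb T$ one can generate a jet $\hat p(x,x')$, at expected cost at most $h^{-C}$, with*
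$$\mathbb E\hat p(x,x')=\mathsf Jp_h(x,x'),\qquad\mathbb E|\hat p(x,x')|^2\le h^{-C}\omega(x,x').$$

**Algorithm 1 (random mesh).**

1. For $1\le j\le m$ and $1\le i\le N$, draw independent uniform points $\xi_j^i\in\mathbb T$. Give each point an independent seed, used in every call $\hat p(\cdot,\xi_j^i)$.
2. Set $\hat u_m=1$. For $j=m,\dots,1$, define
$$\hat u_{j-1}(x)=\frac{(8R)^d}N\sum_{i=1}^N\hat p(x,\xi_j^i)\,\mathsf Jg^R_{jh}(\xi_j^i)\,\hat u_j(\xi_j^i).$$
Evaluate it at the points $\xi^i_{j-1}$, or at $0$ when $j=1$.
3. Return $\hat u_0(0)$.

**Proposition 3.1.** *For $h\le R^{-C}$ and $N\ge h^{-C}$, Algorithm 1 has expected cost at most $N^2h^{-C}$. For all $j$ and $x$,*
$$\mathbb E\hat u_j(x)=\mathsf Ju_{jh}(x),\qquad\|\hat u_j(x)\|_2\le2N^2u_{jh}(x).$$

*Proof.* There are at most $mN^2$ calls to $\hat p$, and $m\le h^{-2}$. This gives the cost.

Put $\hat{\mathsf k}_j(x,x')=\hat p(x,x')\mathsf Jg^R_{jh}(x')$ and $\mathsf k_j=\mathbb E\hat{\mathsf k}_j$. Lemma 3.3, (2.4) and Proposition 2.1 give
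$$|\mathsf k_j(x,x')|\,u_{jh}(x')\le\|\hat{\mathsf k}_j(x,x')\|_2\,u_{jh}(x')\le h^{-C}u_{(j-1)h}(x).\tag{3.1}$$
For a jet $z=(z_\alpha)$ and $\delta\le1$, let $|z|_\delta^2=\sum_\alpha\delta^{2|\alpha|}z_\alpha^2$. Multiplication by $(\theta-\theta_0)^\alpha$ has norm at most $\delta^{|\alpha|}$, so
$$|zz'|_\delta\le(|z_0|+C\delta|z|)\,|z'|_\delta.\tag{3.2}$$

Let $\mathcal F_j$ be generated by the points and seeds of layers $j+1,\dots,m$. It determines the function $\hat u_j$. Given $\mathcal F_j$, the jet $\hat u_{j-1}(x)$ is an average of $N$ independent terms with mean $\int\mathsf k_j(x,x')\hat u_j(x')\,dx'$. Hence
$$\mathbb E|\hat u_{j-1}(x)|_\delta^2\le\mathbb E\Big|\int\mathsf k_j\hat u_j\,dx'\Big|_\delta^2+\frac{R^C}N\int\|\hat{\mathsf k}_j\|_2^2\;\mathbb E|\hat u_j|_\delta^2\,dx'.$$
Let $c_j=\sup_x(\mathbb E|\hat u_j(x)|^2_\delta)^{1/2}/u_{jh}(x)$, so that $c_m=1$. The constant coefficient of $\mathsf k_j$ is $p_hg^R_{jh}\ge0$, and $P_hw_{jh}=u_{(j-1)h}$. Minkowski's inequality, (3.1) and (3.2) therefore give
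$$c_{j-1}^2\le c_j^2\{(1+\delta h^{-C})^2+h^{-C}/N\}.$$
Take $\delta=1/N$ and $N\ge h^{-C-3}$. The factor in braces is at most $1+4h^3$, so every $c_j\le2$. Since $|z|\le\delta^{-2}|z|_\delta$, the moment bound follows.

Finally, $\mathbb E\hat u_j$ and $\mathsf Ju_{jh}$ both solve $U_{j-1}=\int\mathsf k_jU_j\,dx'$ with $U_m=1$, so they are equal. ∎

### 3.3 Computing $\mathsf J(Z-Z_R)$

The bias from periodization can be removed at polynomial expected cost. The proof is in Appendix B.

**Lemma 3.4.** *The likelihood is $C^2$ near $\theta_0$. For $R\ge(n\Lambda)^C$ one can generate a jet $\hat D$, at expected cost at most $R^C$, with*
$$\mathbb E\hat D=\mathsf J(Z-Z_R),\qquad\|\hat D\|_2\le\exp(-R^{\gamma/2}).$$

### 3.4 Estimate and Remarks

**Theorem 3.1.** *Assume (O), and either (E) or (H). Let $0<\epsilon\le1$.*

*(a) There is an estimator with*
$$\mathbb E\hat{\mathfrak H}=\mathfrak H,\qquad\|\hat{\mathfrak H}-\mathfrak H\|_2\le\epsilon,\qquad\mathbb E[\mathrm{cost}]\le(n\Lambda)^C\epsilon^{-2}.$$

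*(b) Under (H) and (S), for every $\eta>0$ there is an estimator with*
$$\mathbb E\hat{\mathfrak H}=\mathfrak H,\qquad|\hat{\mathfrak H}-\mathfrak H|\le\epsilon\ \text{ a.s.},\qquad\mathbb E[\mathrm{cost}]\le(n\Lambda)^{C_\eta}\epsilon^{-\eta}.$$

*(c) If $|\mathfrak H^{-1}|\le\kappa$ for a known $\kappa\ge1$, both statements hold for $\mathfrak H^{-1}$, with $n\Lambda\kappa$ in place of $n\Lambda$.*

*Proof of (a).* Take $R=\lceil(n\Lambda)^{C_1}\rceil$, $h=R^{-C_2}$ and $N=h^{-C_3}$, with integers $C_1,C_2,C_3$ chosen large in this order. In particular, require $\exp(-R^{\gamma/2})\le z_-$. Then $Z_R\le2Z$, and $\hat Z=\hat u_0(0)+\hat D$ satisfies
$$\mathbb E\hat Z=\mathsf JZ,\qquad\|\hat Z\|_2\le(n\Lambda)^CZ,\qquad\mathbb E[\mathrm{cost}]\le(n\Lambda)^C.\tag{3.3}$$

Average the constant coefficients of $(n\Lambda)^C$ copies to obtain $\hat A$ with $\mathbb E\hat A=Z$ and $\|\hat A/Z-1\|_2\le1/100$. Let $\mu$ be the median of an odd number $k$ of further copies of $\hat A$, and put $B=1/\max(\mu,z_-)$.

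By Chebyshev's inequality and a union bound, $|\mu/Z-1|>1/10$ has probability at most $2^k100^{-k/2}=5^{-k}$. Outside this event $|1-BZ|\le1/9$, and in every case $|1-BZ|\le\Lambda^n/z_-$. By (2.3), some $k\le(n\Lambda)^C$ gives $\|1-BZ\|_2\le1/8$. By independence,
$$\|1-B\hat A\|_2\le\tfrac18+\tfrac98\cdot\tfrac1{100}<\tfrac14 .$$
Lemma 3.2 now gives an unbiased estimator of $1/Z$ with $L^2$ norm at most $3/Z$.

Replace each factor $\nabla Z$, $\nabla^2Z$ and $1/Z$ in (2.2) by an independent unbiased estimator. The result has mean $\mathfrak H$, and its $L^2$ norm and expected cost are at most $(n\Lambda)^C$. Averaging $\lceil(n\Lambda)^C\epsilon^{-2}\rceil$ copies proves (a).

*Proof of (b).* We may assume $\eta\le1/2$, and we let constants depend on $\eta$. We first approximate $\mathfrak H$ deterministically.

Fix an integer $\nu\ge8d/\eta$ and put $U_j=\mathsf Ju_{jh}$. Proposition 3.1 gives $|U_j|\le h^{-C}u_{jh}$. Differentiate $U_{j-1}=\int\mathsf k_jU_j\,dx'$ in $x$, and apply Lemma B.1 and Proposition 2.1. This gives the same bound for the derivatives of $U_j$ up to order $\nu$.

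By (S) and the same two results, the derivatives of $x'\mapsto\mathsf k_j(x,x')U_j(x')$ up to order $\nu$ are at most $h^{-C}u_{(j-1)h}(x)$. The trapezoidal rule on a regular grid of $M^d$ points containing $0$ therefore integrates this function with error at most $\zeta h^{-C}u_{(j-1)h}(x)$, where $\zeta=M^{-\nu}$.

Run Algorithm 1 on this grid. Replace $\hat p$ by $0$ when $\omega\le\zeta^2$. Otherwise replace it by an approximation of $\mathsf Jp_h$ within $\zeta^2$, using Lemma B.2 with exponent $\eta/8$. In both cases the error is at most $\zeta h^{-C}\omega^{1/2}$.

Call the computed jets $\check u_j$, and let $b_j$ be the maximum of $|\check u_j-U_j|_\delta/u_{jh}$ over the grid. Split the error at step $j-1$ into the propagated error, the kernel error and the quadrature error. By (3.1), (3.2) and Proposition 2.1,
$$b_{j-1}\le\{1+(\delta+\zeta)h^{-C}\}\,b_j+\zeta h^{-C},\qquad b_m=0.$$
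Take $\zeta\le\delta=h^{C+2}$. We obtain $\mathsf JZ_R$ within $\zeta h^{-C}Z_R$, at cost $h^{-C}M^{2d}\zeta^{-\eta/4}\le h^{-C}\zeta^{-\eta/2}$.

By (3.3), $|\mathsf JZ|\le(n\Lambda)^CZ$. To find $\mathfrak H$ within $\epsilon$ it thus suffices to find $\mathsf JZ$ within $\epsilon(n\Lambda)^{-C}Z$. By Lemma 3.4, this is achieved with $R=\lceil(n\Lambda\log(3/\epsilon))^C\rceil$, $h=R^{-C}$ and $\zeta$ of order $\epsilon h^C$. The cost is at most $(n\Lambda)^C\epsilon^{-\eta}$.

Now compute $\mathfrak H_0$ within $\epsilon/4$ of $\mathfrak H$. Apply Lemma 3.1 to $F=4(\mathfrak H-\mathfrak H_0)/\epsilon$ with $b=1$, obtaining $\hat F$ with $|\hat F|\le3$. The estimator $\mathfrak H_0+\epsilon\hat F/4$ has the stated properties.

*Proof of (c).* In the setting of (b), an approximation of $\mathfrak H$ within $\epsilon/(2\kappa^2)$ gives $\mathfrak H^{-1}$ within $\epsilon$, and we randomize as before.

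In the setting of (a), take independent estimators $\hat A,\tilde A$ of $\mathfrak H$ with $L^2$ error at most $1/(20\kappa)$. Put $B=\tilde A^{-1}$ if this inverse exists and has norm at most $2\kappa$, and $B=0$ otherwise. In the first case $I-B\hat A=B(\tilde A-\hat A)$. The second case forces $|\tilde A-\mathfrak H|>1/(2\kappa)$, which has probability at most $1/100$. Hence $\mathbb E|I-B\hat A|^2\le4/100+1/100<1/16$. Apply Lemma 3.2 and average. ∎

**Remark 3.1.** The theorem holds for every data sequence satisfying (O). The data need not come from the model, and the filter need not be stable. By Remark 2.1, part (a) gives cost $Cn^C\epsilon^{-2}$ for the class treated in [11].

## 4 Examples

We verify the assumptions for the models simulated in [11], whose drifts and observation densities violate (D2) of that paper. We then give models on which every algorithm is expensive.

### 4.1 Ornstein–Uhlenbeck and FitzHugh–Nagumo Models

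Suppose a linear function of $X_k$ is observed with Gaussian noise, whose variance is a coordinate of $\theta$ that is positive on $\Theta$. Then (O) and (S) hold with $\Lambda=C(1+\max_k|y_k|^2)$.

If $\sigma_\theta$ is bounded and $x\cdot a_\theta(x)\le C$, then $\mathcal V=\exp\sqrt{1+|x|^2}$ is admissible in (H). So (H) holds for the mean-reverting Ornstein–Uhlenbeck models of [11], with independent noise in each coordinate. For the FitzHugh–Nagumo model, take
$$a_\theta(x)=\big(\theta_1(x_1-x_1^3-x_2),\ \theta_2x_1-x_2+\theta_3\big)^*,\qquad\sigma_\theta=\mathrm{diag}(\sigma_1,\sigma_2),$$
with $\theta_1,\sigma_2>0$. Here $x\cdot a_\theta(x)\le C$, and the constant fields $V_2=\sigma_2(0,1)^*$ and $[V_0,V_2]=\sigma_2(\theta_1,1)^*$ span $\mathbb R^2$. Theorem 3.1(b) therefore applies, including when $\sigma_1=0$ and $\sigma_2$ is an unknown parameter.

### 4.2 Hard Models

The next result is proved in Appendix C. It applies to all randomized algorithms, biased or not, and counts only evaluations of the model. Each class has $\Lambda=3$ and constants independent of $n$.

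**Proposition 4.1.** *Suppose an algorithm estimates $\mathfrak H$ with $L^2$ error at most $\epsilon$ throughout one of the classes below. For small $\epsilon$ and large $n$, its worst-case expected number of evaluations is at least:*

1. *$c\epsilon^{-2}$, for a class with $d=1$ satisfying (O), (E) and (H);*
2. *$cn^{q/10}$, for a class with $d=4$ satisfying (O) and (H), where $q\in\mathbb N$ is arbitrary and $L$ depends on $q$;*
3. *$ce^{n/(r+1)}$, for a class with $d=2$ satisfying (O), (S) and all of (E) except ellipticity, with coefficients bounded in $C^r$, where $r\in\mathbb N$ is arbitrary.*

Thus the power of $\epsilon$ in Theorem 3.1(a) is optimal, and the power of $n$ cannot depend on the dimensions alone. The nondegeneracy assumption cannot simply be deleted.

## 5 Summary

Hörmander's condition, together with a Lyapunov bound, suffices to estimate the Hessian and its inverse without bias at polynomial expected cost. This is a complexity result. We have not computed the exponent $C$, which our construction makes large and dependent on $d$, and we make no claim of practical efficiency. The best exponent as a function of $d$ and $L$ remains open, as does the case of noiseless observations.

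## Appendix A: Proofs for Proposition 2.1

In this appendix $X$ denotes the periodic process lifted to $\mathbb R^d$, started at $x$ and driven by $\bar W=(W,W')$. For smooth coefficients put
$$\Phi_t=\partial_xX_t,\qquad\Gamma_t=\int_0^t\Phi_r^{-1}\bar\Sigma(X_r)(\Phi_r^{-1})^*\,dr.$$

We use the following form of [18, Theorem 2.17]. There are $c_1,c_2>0$, depending only on $L$ and the dimensions, with this property. Suppose the vector fields are smooth with bounded derivatives, that their $C^{c_2}$ norms are at most $M\ge2$, and that the bracket form at $x$ is at least $|\xi|^2/M$. Then
$$\mathbb P\big(\lambda_{\min}(\Gamma_t)\le t^{c_2}\big)\le c_2\exp(-M^{-c_2}t^{-c_1}),\qquad0<t\le1.$$
The bound in [18] is explicit in the bracket form and in the $C^2$ norms of finitely many brackets, and those norms are polynomial in $M$.

Under (H) we may take $M=R^C$. Since $\Gamma_s\ge\Gamma_t$ for $t\le s$, integrating this tail bound gives
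$$\|\Gamma_s^{-1}\|_p\le(Rp/s)^C,\qquad p\ge2,\quad0<s\le1.\tag{A.1}$$
The polynomial dependence on $p$ is essential in the next lemma.

**Lemma A.1.** *Assume (E) or (H). Let $v$ be measurable on $\mathbb T$ and bounded between positive constants. For $0<s\le R^{-C}$, the Lipschitz constant of $\log P_sv$ is at most*
$$s^{-C}(\sup v/\inf v)^{\sqrt s}.$$

*Proof.* Since $P_s$ has a density, we may assume $v$ smooth. Under (E) we may also mollify the coefficients, because the bound will use only their sup norms and their Lipschitz and ellipticity constants. Put $p=s^{-1/2}$. We will find $\Xi$ with
$$\nabla P_sv(x)=\mathbb E[v(X_s)\Xi],\qquad\|\Xi\|_p\le s^{-C}.\tag{A.2}$$
Hölder's inequality then gives $|\nabla P_sv|\le s^{-C}(\sup v)^{1/p}(P_sv)^{1-1/p}$, which proves the lemma.

Write $\bar W^0_t=t$, and consider a linear equation $dY=\sum_{i\ge0}(A_iY+F_i)\,d\bar W^i$ with adapted coefficients and $|A_i|\le R^C$. Let $p'$ be any fixed multiple of $p$. The Burkholder–Davis–Gundy constant in $L^{p'}$ is $O(\sqrt{p'})$, and $\sqrt{p's}\le Cs^{1/4}$. For $s\le R^{-C}$ the terms in $Y$ can therefore be absorbed on the left, giving
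$$\sup_{t\le s}\|Y_t\|_{p'}\le2|Y_0|+\max_i\sup_{t\le s}\|F_i(t)\|_{p'}.\tag{A.3}$$
In particular $\Phi_t$ and $\Phi_t^{-1}$ have bounded $L^{p'}$ norms for $t\le s$.

Under (E), the Bismut–Elworthy–Li formula [13] gives (A.2) with
$$\Xi=s^{-1}\int_0^s\big(\bar\sigma^*\bar\Sigma^{-1}(X_t)\Phi_t\big)^*d\bar W_t .$$

Under (H), let $\mathcal D_j$ be the Malliavin derivative in the adapted direction $\varphi^j_t=(\Phi_t^{-1}\bar\sigma(X_t))^*e_j$. Then $\mathcal D_jX_t=\Phi_t\Gamma_te_j$, so
$$\partial_{x_i}[v(X_s)]=\sum_j(\Gamma_s^{-1})_{ji}\,\mathcal D_j[v(X_s)].$$
Integration by parts gives the identity in (A.2) with
$$\Xi_i=\sum_j\Big\{(\Gamma_s^{-1})_{ji}\int_0^s\varphi_t^j\cdot d\bar W_t+\big(\Gamma_s^{-1}(\mathcal D_j\Gamma_s)\Gamma_s^{-1}\big)_{ji}\Big\}.$$

It remains to bound $\mathcal D_j\Gamma_s$. Let $A_0=\nabla\bar a$ and $A_i=\nabla\bar\sigma_i$. The process $\mathcal D_j\Phi$ solves the linear equation above, started at zero, with
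$$F_i=\nabla A_i[\mathcal D_jX]\,\Phi\quad(i\ge1),\qquad F_0=\nabla A_0[\mathcal D_jX]\,\Phi+\sum_{i\ge1}A_i\Phi\,(\varphi^j)_i .$$
Also $\mathcal D_j\Phi^{-1}=-\Phi^{-1}(\mathcal D_j\Phi)\Phi^{-1}$. By (A.3) and Hölder's inequality, $\mathcal D_j\Gamma_s$ and the stochastic integral in $\Xi_i$ have $L^{3p}$ norms at most $R^C$. Together with (A.1), this proves (A.2). ∎

*Proof of Proposition 2.1.* Call a positive function $v$ *$(A,\lambda)$-regular* if $v(x')\le Ae^{\lambda\rho(x,x')}v(x)$ for all $x,x'$. Let $M=R^C$ bound $\bar a$ and $\bar\sigma$. If $\lambda\ge1$ and $s\le(\lambda M)^{-2}$, then $\mathbb Ee^{\lambda|X_s-x|}\le C$. With Jensen's inequality, this shows that an $(A,\lambda)$-regular function satisfies
$$(CA)^{-1}v\le P_sv\le CAv.\tag{A.4}$$

By (2.4), $|\log w_t|\le R^C$ for all $t$. Suppose that $s\le R^{-C}$ and that $(t,t+s)$ contains no integer. Then $u_t=P_sw_{t+s}$, and Lemma A.1 shows that $u_t$ is $(1,s^{-C})$-regular. Apply this at integer times with $s$ a fixed negative power of $R$, recalling that $u_n=1$. By (2.4), every $w_k$ is then $(R,\lambda)$-regular for some $\lambda=R^C$.

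Now fix an admissible $s=R^{-C}$ with $s\le(\lambda M)^{-2}$. For $k-1<t\le k-s$, the function $w_t$ is $(1,s^{-C})$-regular, as just shown. For $k-s<t<k$, the function $w_t=P_{k-t}w_k$ is $(CR^3,\lambda)$-regular by (A.4). Hence every $w_t$ is $(R^C,\lambda')$-regular for some $\lambda'=R^C$.

If $h^{-1/4}\ge2\lambda'M$, this regularity and (A.4) give
$$\omega(x,x')^{1/2}w_{jh}(x')\le R^Cw_{jh}(x)\le R^CP_hw_{jh}(x)=R^Cu_{(j-1)h}(x).\qquad∎$$

## Appendix B: Proofs for Lemmas 3.3 and 3.4

We write $\tilde p_t$ for a transition density on $\mathbb R^d$. For the periodic model, $p_t(x,x')=\sum_{z\in\mathbb Z^d}\tilde p_t(x,x'+8Rz)$.

### B.1 Under (E)

Let $p^0_s(x,y)$ be the $\mathcal N(0,s\Sigma(y))$ density at $y-x$, and let
$$\mathcal H_s(x,y)=\big\{\tfrac12(\Sigma(x)-\Sigma(y)):\nabla_x^2+a(x)\cdot\nabla_x\big\}p^0_s(x,y).$$
For bounded Lipschitz uniformly elliptic coefficients, the parametrix expansion [5] is
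$$\tilde p_t(x,y)=\sum_{k\ge0}\int_{s_0+\dots+s_k=t}\int p^0_{s_0}(x,z_1)\prod_{i=1}^k\mathcal H_{s_i}(z_i,z_{i+1})\,dz_{1:k}\,ds_{1:k},\qquad z_{k+1}=y.$$
Let $\phi_s$ be the transition density of a Brownian motion $\beta$ with a sufficiently large fixed variance. By (E), for $s\le1$ and $|\alpha|\le2$,
$$|\partial_\theta^\alpha p_s^0|\le C\phi_s,\qquad|\partial^\alpha_\theta\mathcal H_s|\le Cs^{-1/2}\phi_s .$$

Let $t\le1$. Following [8, Section 3.1], draw $k$ with probability $2^{-k-1}$, and draw $(s_0,\dots,s_k)/t$ from the Dirichlet$(1,\frac12,\dots,\frac12)$ law. Draw the $z_i$ from the bridge of $\beta$ from $x$ to $y$ at the corresponding times. With $\Gamma$ here the gamma function, put
$$\Upsilon=\frac{2^{k+1}(\pi t)^{k/2}}{\Gamma(1+k/2)}\,\frac{\mathsf Jp^0_{s_0}}{\phi_{s_0}}(x,z_1)\prod_{i=1}^k\frac{s_i^{1/2}\,\mathsf J\mathcal H_{s_i}}{\phi_{s_i}}(z_i,z_{i+1}).$$
Then $|\Upsilon|\le C^{k+1}/\Gamma(1+k/2)$, which is bounded, and $\mathsf J\tilde p_t(x,y)=\phi_t(x,y)\,\mathbb E\Upsilon$. The bounds are uniform in $\theta$. They justify termwise differentiation and show that $Z$ is $C^2$. They also hold for the periodic model, uniformly in $R$.

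*Proof of Lemma 3.3.* Choose representatives with $|x-x'|=\rho(x,x')$. Draw $z\in\mathbb Z^d$ with probability $3^{-d}2^{-|z|_1}$, put $y=x'+8Rz$, and return $3^d2^{|z|_1}\phi_h(x,y)\Upsilon$. This is unbiased and has bounded expected cost. Since $|y-x|\ge\max(\rho,4R|z|)$, its second moment is at most $Ch^{-d}e^{-c\rho^2/h}\le h^{-C}\omega$. ∎

*Proof of Lemma 3.4.* Sample $\beta_1,\dots,\beta_n$ from $\beta_0=0$, and a weight $\Upsilon_k$ on each unit interval. Compute weights $\Upsilon_k^R$ for the periodic model from the same draws, and put
$$\hat D=\prod_k\Upsilon_k\,\mathsf Jg_k(\beta_k)-\prod_k\Upsilon_k^R\,\mathsf Jg^R_k(\beta_k).$$
This is unbiased and has expected cost $Cn$. Let $\beta^{\max}=\sup_{t\le n}|\beta_t|$. Then $\hat D=0$ when $\beta^{\max}<R$, and always $|\hat D|\le\{\Lambda(1+\beta^{\max})\}^{Cn}$. By Cauchy–Schwarz, $\|\hat D\|_2\le(n\Lambda)^{Cn}e^{-cR^2/n}$, which is small enough for $R\ge(n\Lambda)^C$. ∎

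### B.2 Under (H)

**Lemma B.1.** *Fix $\nu\ge3$. For $h\le R^{-C}$, all derivatives of $p_h(x,x')$ in $(\theta,x,x')$ of order at most $\nu$ are bounded by $h^{-C}\omega(x,x')$. The $\theta$-derivatives of $p_1$ of order at most three are bounded by $R^C$.*

*Proof.* Use the notation of Appendix A and rescale $[0,h]$ to $[0,1]$. The new coefficients $h\bar a$ and $\sqrt h\bar\sigma$, with their derivatives up to any prescribed order, are at most $h^{1/4}$. The standard moment estimates [21, Section 2.2] then bound by constants the Malliavin–Sobolev norms, of any fixed order, of $X_h-x$ and its derivatives in $(\theta,x)$. Fixed moments of $\Phi_h^{-1}$ and $\exp(h^{-1/4}|X_h-x|)$ are bounded too. The Malliavin matrix is $\Phi_h\Gamma_h\Phi_h^*$, so by (A.1) each fixed moment of its inverse is at most $h^{-C}$.

Fix a vector $b$ of length $2h^{-1/4}$. A derivative of order at most $\nu$ in $(\theta,x)$ of $\mathbb E\exp\{(i\xi+b)\cdot(X_h-x)\}$ has the form $\mathbb E[e^{i\xi\cdot(X_h-x)}G]$. The required Sobolev norms of $G$ are at most $h^{-C}\langle\xi\rangle^\nu$.

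Integrate by parts $2\nu+d+1$ times. The resulting weights are bounded polynomially in the norms just listed [21, Proposition 2.1.4], so the derivative is at most $h^{-C}\langle\xi\rangle^{-\nu-d-1}$. By Fourier inversion, $e^{b\cdot z}\tilde p_h(x,x+z)$ has $C^\nu$ norm at most $h^{-C}$ in $(\theta,x,z)$. At a given $z$, choose $b$ in the direction of $z$. This bounds the derivatives of $\tilde p_h$ by $h^{-C}\exp(-2h^{-1/4}|z|)$. Summing over periods proves the first claim.

For the second, take $h=R^{-C}$ and apply Leibniz's rule to the $1/h$-fold composition of $p_h$. There are at most $h^{-3}$ terms. In each, at most three factors are differentiated and the others are Markov kernels. ∎

**Lemma B.2.** *Fix $\eta>0$. For $h\le R^{-C}$, $t\in\{h,1\}$ and $0<\epsilon\le1$, the jet $\mathsf Jp_t(x,x')$ can be computed deterministically within $\epsilon$ at cost $h^{-C}\epsilon^{-\eta}$.*

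*Proof.* We use a Fourier–Galerkin method at a fixed $\theta$. Fix a large $\nu$ and let $M\ge R^C$ be an integer. Put $e_k(x)=\exp(2\pi ik\cdot x/(8R))$, and let $\Pi$ project onto the modes $|k|_\infty\le M^2$. The generator $\bar{\mathcal A}$ satisfies
$$\mathrm{Re}\int\bar v\,\bar{\mathcal A}v\le\tfrac12\int\bar{\mathcal A}|v|^2\le R^C\int|v|^2 .$$
So $\exp(t\Pi\bar{\mathcal A}\Pi)$ has norm at most $e$ on $L^2(\mathbb T)$ for $t\le h$.

For $|k|_\infty\le M$ and $t\le h$, the bounds on flow derivatives in the previous proof give $\|P_te_k\|_{C^\nu}\le CM^\nu$. Summing Fourier coefficients gives $\|(I-\Pi)P_te_k\|_{C^2}\le R^CM^{2d+4-\nu}$. By Duhamel's formula, $\exp(h\Pi\bar{\mathcal A}\Pi)e_k$ approximates $\Pi P_he_k$ with an $L^2$ error of the same order. Passing to the supremum norm costs a factor $CM^d$.

The matrix of $\Pi\bar{\mathcal A}\Pi$ is built from Fourier coefficients of $\bar a$ and $\bar\Sigma$. The trapezoidal rule on $(4M^2)^d$ points gives this matrix within $R^CM^{2d+4-2\nu}$ in operator norm. After multiplication by $h$ its norm is at most $CM^4$, so $CM^4$ Taylor terms give the exponential within $M^{-\nu}$.

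Insert these approximations into
$$p_h(x,x')=(8R)^{-d}\sum_kP_he_k(x)\,\overline{e_k(x')},$$
and discard the terms with $|k|_\infty>M$. By Lemma B.1 they contribute at most $h^{-C}M^{d-\nu}$. We obtain a trigonometric polynomial $\check p$ with
$$\sup|\check p-p_h|\le h^{-C}M^{4d+4-\nu},\qquad\text{at cost }CM^{6d+4}.$$
For $\nu$ large, accuracy $\zeta$ therefore costs at most $h^{-C}\zeta^{-\eta/3}$.

For $t=1$, compose $\check p$ with itself $1/h$ times by matrix multiplication. As an operator on $L^\infty$, $\check p$ has norm at most $1+(8R)^d\zeta$. When $\zeta\le h(8R)^{-d}$, telescoping shows that the composed kernel is within $h^{-C}\zeta$ of $p_1$.

Finally take finite differences in $\theta$ with step $\zeta^{1/3}$. By the third-derivative bounds of Lemma B.1, they give the jet within $h^{-C}\zeta^{1/3}$. Choose $\zeta=h^C\epsilon^3$. ∎

*Proof of Lemma 3.3.* By Lemma B.1, $|\mathsf Jp_h|\le A\omega$ with $A=h^{-C}$. Apply Lemma 3.1 to $F=\mathsf Jp_h/A$ with $b=\omega$, using Lemma B.2, and multiply the output by $A$. ∎

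*Proof of Lemma 3.4.* For $r\ge R$, let $\pi_r$ be the density of $(X^r_1,\dots,X_n^r)$, with each state represented in $Q_{4r}$. Extend it by zero to $\mathbb R^{nd}$. Put $G_r=\prod_kg_k^r$ and
$$D_r=\pi_{r+1}G_{r+1}-\pi_rG_r=(\pi_{r+1}-\pi_r)G_{r+1}+\pi_r\mathbb I_{(Q_r^n)^c}(G_{r+1}-G_r).$$
Then $\int D_r=Z_{r+1}-Z_r$.

Both processes equal the solution of (1.1) until $\tau_r$. By (2.1), the functions $\pi_{r+1}-\pi_r$ and $\pi_r\mathbb I_{(Q_r^n)^c}$ have $L^1$ norm at most $2e^{Cn-r^\gamma}$ for every $\theta$. By Lemma B.1, their $\theta$-derivatives up to order three are at most $r^{Cn}$, both pointwise and in $L^1$. Compare their first and second derivatives with finite differences of step $e^{-r^\gamma/3}$, and use (O). On the ball of half the radius of $\Theta$, this gives
$$\int|\partial_\theta^\alpha D_r|\le r^{Cn}e^{-r^\gamma/3},\qquad\sup|\partial^\alpha_\theta D_r|\le r^{Cn},\qquad|\alpha|\le2.\tag{B.1}$$
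By (2.1), $Z_r\to Z$ pointwise. By (B.1) the convergence holds in $C^2$, so $Z$ is $C^2$.

Let $\xi$ be uniform on $[-1,1]^{nd}$, and put
$$F_r=(8r+8)^{nd}\,\mathsf JD_r\big((4r+4)\xi\big),\qquad F=\sum_{r\ge R}F_r .$$
For $R\ge(n\Lambda)^C$, (B.1) gives $\|F_r\|_2\le e^{-r^\gamma/8}$. Hence $\sum_{r\ge s}\|F_r\|_2\le\frac12e^{-s^\gamma/9}$ for all $s\ge R$. In particular $\mathbb EF=\mathsf J(Z-Z_R)$ and $\|F\|_2\le b:=e^{-R^\gamma/9}$.

Given $\epsilon<b$, put $s=(9\log(1/\epsilon))^{1/\gamma}$ and keep only the terms with $r<s$. This costs at most $\epsilon/2$ in $L^2$. In the retained terms, compute each transition density jet within $\epsilon^2$, by Lemma B.2 with $\eta=1/10$. The resulting error is at most $s^{Cn}\epsilon^2\le\epsilon/2$, because $s\ge(n\Lambda)^C$. The cost is at most $s^C\epsilon^{-1/5}\le C\epsilon^{-1/2}$. Lemma 3.1 now gives $\hat D$, with $\|\hat D\|_2\le3\sqrt b\le\exp(-R^{\gamma/2})$. ∎

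## Appendix C: Proofs for Proposition 4.1

Take $\Theta=[-1,1]$ and $\theta_0=0$. Any $g_k$ that is not specified equals one.

**Part 1.** Let $X=W$ and $g_1=\exp(-\theta^2\varphi/2)$, with $\varphi:\mathbb R\to[0,1]$ measurable. Then $\mathfrak H=\mathbb E\varphi(W_1)$. Randomized integration of bounded measurable functions to accuracy $\epsilon$ needs $c\epsilon^{-2}$ evaluations [20, Section 2.2].

For the other parts we use a null model with $\mathfrak H=0$, and one alternative for each of $\lfloor1/\ell\rfloor$ disjoint intervals $I\subset[0,1]$ of length $\ell$. Each alternative has $\mathfrak H\ge c$, and differs from the null model only where one fixed coordinate lies in $I$.

Run the algorithm on the null model and on an alternative with the same seed. The runs agree until that coordinate is queried in $I$. For $\epsilon\le c/10$, Chebyshev's inequality shows that the null run must make such a query with probability at least $1/2$. Summing over $I$, it makes at least $\lfloor1/\ell\rfloor/2$ evaluations on average.

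**Part 2.** Put $\delta=n^{-q/2}$, $\ell=\delta^{1/5}$ and $n_0=\lfloor\frac12\log(1/\delta)\rfloor$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Consider
$$dX^{(1)}=dW^{(1)},\qquad dX^{(2)}=\big(\tanh X^{(2)}+\delta-\tfrac12\sin^{2q}X^{(1)}\big)dt,$$
$$dX^{(3)}=(2+\sin X^{(1)})\,dt,\qquad dX^{(4)}=\sin^q(X^{(1)})\,dW^{(2)}+\chi(X^{(3)})\,dW^{(3)}.$$
Repeated brackets with $\partial_1$ give the fields $(\sin^q)^{(j)}\partial_4$ for $j\ge0$, and $\sin^{(j)}\partial_3-\frac12(\sin^{2q})^{(j)}\partial_2$ for $j\ge1$. The functions $1,\sin,\sin^{2q}$ are analytic and linearly independent, so these fields and $\partial_1$ span at every point. By periodicity, finitely many span uniformly. Thus (H) holds with constants depending only on $q$.

Let $g_k=\exp\{(1-\theta^2/2)\mathbb I_I(x_4)\}$ for $k\le n_0$, and $g_k=\exp\mathbb I_{\{x_2\ge0\}}$ for $k>n_0$. The null model has $I=\emptyset$. Its likelihood is $Z_\emptyset=\mathbb E\Psi$, where $\Psi=\prod_{k>n_0}g_k(X_k)$ is a function of $W^{(1)}$.

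We first show that $Z_\emptyset\ge2$. Put $T=\log(1/\delta)+2$. With probability at least $c\exp(-C\sqrt n\,T)$, we have $|X^{(1)}|\le n^{-1/4}$ on $[0,T]$. On this event $\frac d{dt}\sinh X^{(2)}\ge\sinh X^{(2)}+\delta/2$ up to time $T$, so $X^{(2)}_T\ge1$. Since $\tanh1>\frac12$, $X^{(2)}$ then stays above $1$, and $\Psi\ge e^{n-T-1}$. The claim follows for large $n$.

Let $\mathcal E=\{X^{(2)}_{n_0}\ge-2\delta\}$. Off $\mathcal E$, the coordinate $X^{(2)}$ stays negative after $n_0$, so $\Psi=1$. Hence $\mathbb E[\Psi\mathbb I_{\mathcal E}]\ge Z_\emptyset/2$. By comparison, $X^{(2)}_t\le\delta(e^t-1)$ always. Integrating the equation for $X^{(2)}$ therefore gives
$$\int_0^{n_0}\sin^{2q}X^{(1)}_t\,dt\le4\delta e^{n_0}\le4\sqrt\delta\qquad\text{on }\mathcal E.$$

Given $W^{(1)}$, the process $X^{(4)}$ is a Gaussian martingale whose variance at time $1$ lies in $[1/6,2]$. So $X^{(4)}_1$ is in the middle third of $I$ with probability at least $c\ell$. On $\mathcal E$, it then leaves $I$ before time $n_0$ with probability at most $36\sqrt\delta/\ell^2\le1/2$. Consequently, for large $n$,
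$$Z_I\ge c\,\ell e^{n_0}Z_\emptyset\ge c\,\delta^{-3/10}Z_\emptyset\ge2Z_\emptyset .$$
With $N_I=\sum_{k\le n_0}\mathbb I_I(X^{(4)}_k)$, we obtain
$$\mathfrak H=\mathbb E[\Psi N_Ie^{N_I}]/Z_I\ge1-Z_\emptyset/Z_I\ge\tfrac12 .$$
Since $1/\ell=n^{q/10}$, part 2 follows.

**Part 3.** Put $\ell=e^{-n/(r+1)}$. Let $\varphi_I\ge0$ be smooth and supported in $I$, with $C^r$ norm at most one and integral at least $c\ell^{r+1}$. Consider
$$dX^{(1)}=dW,\qquad dX^{(2)}=\big(\tanh X^{(2)}+\varphi_I(X^{(1)})\big)dt,\qquad g_n=\exp(-\tfrac12\theta^2\tanh^2x_2).$$
Here $\mathfrak H=\mathbb E\tanh^2X_n^{(2)}$, which vanishes in the null model $\varphi=0$.

With probability at least $c$, the Brownian local time at time $1$ exceeds $c$ throughout $[0,1]$. On this event $X^{(2)}_1\ge c\ell^{r+1}$. Since $\frac d{dt}\sinh X^{(2)}\ge\sinh X^{(2)}$, it follows that $\sinh X^{(2)}_n\ge c\ell^{r+1}e^{n-1}\ge c$. Thus $\mathfrak H\ge c$, which proves part 3. ∎
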